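# A Curvature Threshold for Linear Convergence of Projection Methods that Search Along a Segment

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Zhang and Han (2011) obtain a profitable direction for monotone variational inequalities by adding two inequalities with one particular weight. We ask how fast such a method can be made by any use of the same inequalities. We give a variant that selects the weight at each iteration without further projections or function values. We compare it with all *safe* methods, those whose contraction property follows from the inequalities of the current iteration alone.

Keep the two search parameters constant, and consider a nonsingular solution that lies on an identifiable manifold and at which the mapping is smooth and nonzero. If the curvature of the manifold is below an explicit threshold, the variant needs $O(\log(1/\varepsilon))$ iterations from all nearby starting points. If it exceeds the threshold in some direction, every safe method needs order $\varepsilon^{-2}$ iterations from some nearby points, and the variant attains this order. We also prove a criterion for arbitrary closed convex sets. On polyhedra, under local Lipschitz continuity, an error bound and strict complementarity, the variant converges linearly with the original self-adaptive parameters.

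**Key words:** Variational inequalities, projection methods, profitable directions, linear convergence, curvature, lower bounds.

## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The problem VIP$(F,\Omega)$ asks for $u^*\in\Omega$ with
$$F(u^*)^T(v-u^*)\ge0,\qquad\forall v\in\Omega. \tag{1}$$
Its solution set is denoted by $\Omega^*$.

For $u\in\Omega$ and $\beta>0$, put $p=P_\Omega[u-\beta F(u)]$ and $e=e(u,\beta)=u-p$. The extragradient method [11] needs a sufficiently small $\beta$, and each trial value of $\beta$ costs a projection. Iusem and Svaiter [10] avoid this cost by searching on the segment from $u$ to $p$. For $a\in[0,1]$, write
$$z_a=u-ae,\qquad f_a=\beta F(z_a),\qquad \nu=e-\beta F(u).$$
If $F$ is monotone on $\Omega$, every solution $v$ satisfies
$$f_a^T(v-z_a)\le0,\qquad \nu^T(v-p)\le0. \tag{2}$$

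Several methods differ in how they combine these inequalities. If $\alpha$ is the value accepted by the search, the direction is $f_\alpha$ in [10], $f_\alpha+\alpha f_0+\alpha\nu$ in Han and Lo [5], and $f_\alpha+\alpha\nu$ in He, Zhang and Han [8]. For $\alpha=1$, the last one becomes the direction of [6, 14, 15].

Linear convergence under an error bound is known for methods that control $\beta$ itself [12, 14, 16]. Much less is known for the segment search. The best published estimate that we know under an error bound is $O(k^{-1/2})$. It was proved by Y. He [9] for a relative of the Solodov–Svaiter method [13], which projects onto the intersection of $\Omega$ with a half-space. Bello Cruz, Díaz Millán and Phan [1] propose adding further normal vectors and prove convergence of the resulting methods.

The weight $\alpha$ on $\nu$ in [8] is only one of many valid choices. We therefore ask: *can some use of (2) give linear convergence, and if so, when?*

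The answer depends on the curvature of $\Omega$. In the smooth nondegenerate setting of Theorem 3.7, let $J$ be the Jacobian of $F$ restricted to the tangent space of the active manifold. Let $K$ be the second fundamental form of that manifold paired with $F(u^*)$. For constant $\alpha$ and $\beta$, our algorithm converges linearly near $u^*$ if
$$(1-\alpha)\,\beta\,\xi^TK\xi<2\alpha\,(1-\alpha\beta\,\xi^TJ\xi)\qquad\text{for all unit tangent vectors }\xi. \tag{3}$$
If the strict reverse inequality holds for one $\xi$, then no method whose steps are certified by (2) alone has local worst-case complexity better than order $\varepsilon^{-2}$. This covers all weights and all certified step-sizes. The boundary case between the two regimes is not treated.

Section 2 collects the tools and defines safe steps. Section 3 contains the algorithm and the upper and lower bounds. Section 4 works out three examples, and Section 5 concludes.

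## 2 Preliminaries

The projection satisfies $(x-P_\Omega[x])^T(v-P_\Omega[x])\le0$ for $v\in\Omega$. Hence it is nonexpansive, and
$$\|P_\Omega[x]-v\|^2\le\|x-v\|^2-\|x-P_\Omega[x]\|^2,\qquad v\in\Omega. \tag{4}$$
The function $\|e(u,\beta)\|$ is nondecreasing in $\beta$, and $\|e(u,\beta)\|/\beta$ is nonincreasing [8, Lemma 2.2]. Thus residuals with parameters in a compact subset of $(0,\infty)$ agree up to constant factors.

The vector $\nu$ belongs to the normal cone $N_\Omega(p)$. Define
$$s=-\nu^Te\ge0,\qquad h_a=f_a+\nu=e-\beta[F(u)-F(z_a)],\qquad \psi_a=a\,h_a^Te-(1-a)s. \tag{5}$$
Adding the inequalities (2) with weights $1$ and $t\ge0$ gives $d(t,a)^T(u-v)\ge\varphi(t,a)$, where
$$d(t,a)=f_a+t\nu=h_a-(1-t)\nu,\qquad \varphi(t,a)=af_a^Te-ts=\psi_a+(1-t)s. \tag{6}$$

We use three further error measures, the last being Fukushima's regularized gap function [4]:
$$r(u)=\operatorname{dist}(u,\Omega^*),\qquad \vartheta(u)=\operatorname{dist}(-F(u),N_\Omega(u)),$$
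$$\Gamma(u,\beta)=\max_{v\in\Omega}\left\{\beta F(u)^T(u-v)-\tfrac12\|u-v\|^2\right\}.$$
By the definition of the normal cone,
$$F(u)^T(u-v)\le\vartheta(u)\|u-v\|,\qquad v\in\Omega. \tag{7}$$

**Lemma 2.1.** *Let $u,u'\in\Omega$.*

*(i) We have $\Gamma(u,\beta)=s+\frac12\|e\|^2\le\beta\vartheta(u)\|e\|$ and $\|e\|\le\beta\vartheta(u)$. Moreover,*
$$\min\{1,\beta^2\}\,\Gamma(u,1)\le\Gamma(u,\beta)\le\max\{1,\beta^2\}\,\Gamma(u,1).$$

*(ii) Let $u^+=P_\Omega[u-\mu y]$ with $\mu>0$, and put $\omega=\|u-u^+\|/\mu$. Then*
$$y^T(u-u^+)\ge\omega\|u-u^+\|,\qquad \vartheta(u^+)-\|F(u^+)-y\|\le\omega\le\vartheta(u)+\|F(u)-y\|.$$

*(iii) Put $\Delta=u'-u$ and suppose $\|F(u')-F(u)\|\le L\|\Delta\|$. Then $\|e(u',\beta)-e\|\le(2+\beta L)\|\Delta\|$ and*
$$\left|\Gamma(u',\beta)-\Gamma(u,\beta)-\beta F(u)^T\Delta\right|\le C(\|e\|+\|\Delta\|)\|\Delta\|,$$
*where $C$ depends only on an upper bound for $\beta L$.*

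**Proof.** (i) The maximum defining $\Gamma$ is attained at $p$, and (7) gives $s+\|e\|^2=\beta F(u)^Te\le\beta\vartheta(u)\|e\|$. Since $F(u)^Te\ge0$, the function $\Gamma(u,\cdot)$ is nondecreasing. For $0<\lambda\le1$, the test point $u-\lambda e$ gives $\Gamma(u,\lambda\beta)\ge\lambda^2\Gamma(u,\beta)$. These facts imply (i).

(ii) The first inequality is the projection inequality with $v=u$. Together with (7), it gives the upper bound on $\omega$. The lower bound holds because $(u-u^+)/\mu-y\in N_\Omega(u^+)$.

(iii) The first claim follows from nonexpansiveness. Put $e'=e(u',\beta)$. Testing the definition of $\Gamma(u,\beta)$ with $u'-e'$ gives
$$\Gamma(u',\beta)-\Gamma(u,\beta)\le\beta F(u)^T\Delta+\beta[F(u')-F(u)]^Te'-\Delta^Te'+\tfrac12\|\Delta\|^2.$$
This proves one side of the estimate. Exchanging $u$ and $u'$ proves the other. □

Let $A\subset[0,1]$ be a finite set of parameters at which $F(z_a)$ is known. We always require $0\in A$. Put
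$$H=\{v:\nu^T(v-p)\le0\},\qquad S=\{v\in H: f_a^T(v-z_a)\le0\ \ \forall a\in A\}.$$

**Definition 2.2.** A point $w\in\mathbb R^n$ is *safe* for $(u,\beta,A)$ if
$$\|P_{\Omega'}[w]-v\|\le\|u-v\|$$
for every closed convex set $\Omega'$ with $u,p\in\Omega'\subseteq H$ and every $v\in\Omega'\cap S$. A sequence is *safe* if $u_{k+1}=P_\Omega[w_k]$, where $w_k$ is safe for $(u_k,\beta_k,A_k)$.

The sets $\Omega'$ are exactly the feasible sets containing $u$ that would have returned the same projection $p$. The points $v$ are those that (2) has not excluded. No restriction is placed on how $w_k$ is found.

The next lemma computes a step-size from one direction and moves along another. This device comes from the projection and contraction literature [7, 15].

**Lemma 2.3.** *Let $\lambda_a\ge0$ with $\sum_{a\in A}\lambda_a=1$, and let $0\le t'\le t$ and $\tau\ge0$. Put*
$$d=\sum\lambda_ad(t,a),\qquad \varphi=\sum\lambda_a\varphi(t,a),\qquad w=u-\tau\sum\lambda_ad(t',a).$$
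*For all $\Omega'$ and $v$ as in Definition 2.2,*
$$\|P_{\Omega'}[w]-v\|^2\le\|u-v\|^2-2\tau\varphi+\tau^2\|d\|^2.$$
*In particular, $w$ is safe if $\tau\|d\|^2\le2\varphi$.*

**Proof.** Let $x=P_{\Omega'}[w]$ and $\ell_t(y)=\sum\lambda_af_a^T(y-z_a)+t\nu^T(y-p)$. By (4),
$$\|x-v\|^2\le\|u-v\|^2-\|u-x\|^2-2\tau[\ell_{t'}(x)-\ell_{t'}(v)].$$
Since $v\in S$, we have $\ell_{t'}(v)\le0$. Since $x\in H$, we have $\ell_{t'}(x)\ge\ell_t(x)=\varphi-d^T(u-x)$. Finally, $2\tau d^T(u-x)-\|u-x\|^2\le\tau^2\|d\|^2$. □

The updates of [5, 8, 10] are cases of this lemma with $t'=t$, so they are safe.

The following two assumptions hold throughout.

(a) $F$ is monotone on $\Omega$.

(b) $\Omega^*\ne\emptyset$.

They give $\Omega^*\subseteq S$, so a safe step does not increase the distance to any solution. The local results concern a fixed $u^*\in\Omega^*$ and use, where stated, two more assumptions.

(c) $F$ is $L$-Lipschitz near $u^*$, and $F(u^*)\ne0$.

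(d) There is a constant $C$ such that $r(u)\le C\|e(u,1)\|$ for all $u\in\Omega$ near $u^*$.

The error bound (d) holds, for example, if $F$ is strongly monotone and Lipschitz, or if $F$ is affine and $\Omega$ is polyhedral [3].

## 3 The algorithm and convergence analysis

We first state the algorithm and prove upper bounds. We then bound the speed of all safe sequences, and express the dividing line in terms of curvature.

**Algorithm 3.1.** A projection method with a selected weight.

STEP 0. Fix $l,\eta\in(0,1)$, $\gamma\in(0,2)$, $\underline\alpha\in(0,1]$, $0<\underline\beta\le\overline\beta$ and $u_0\in\Omega$. Set $k=0$.

STEP 1. Choose $\beta_k\in[\underline\beta,\overline\beta]$ and $\bar\alpha_k\in[\underline\alpha,1]$. Compute $e_k=e(u_k,\beta_k)$, and stop if $e_k=0$.

STEP 2. Let $\alpha_k$ be the first of $\bar\alpha_k,\bar\alpha_kl,\bar\alpha_kl^2,\dots$ for which
$$\beta_k\|F(u_k)-F(u_k-\alpha_ke_k)\|\le\eta\|e_k\|. \tag{8}$$
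Let $A_k\subset[0,1]$ be a finite set containing $0$ and $\alpha_k$.

STEP 3. Among the pairs $(t,a)\in\{0,\alpha_k,1\}\times A_k$ with $\varphi(t,a)>0$, choose $(t_k,a_k)$ maximizing $\varphi(t,a)/\|d(t,a)\|$. Call the maximum $\sigma_k$, and put $d_k=d(t_k,a_k)$.

STEP 4. Set
$$u_{k+1}=P_\Omega[u_k-\mu_kF(u_k-a_ke_k)],\qquad \mu_k=\gamma\beta_k\sigma_k/\|d_k\|.$$
Increase $k$ by one and return to STEP 1.

**Remark 3.1.** The test (8) is that of [8]. If $A_k$ contains only $0$ and values tried in STEP 2, an iteration uses as many projections and function values as an iteration of [8]. The pair $(\alpha_k,\alpha_k)$ used there is among our candidates.

**Remark 3.2.** The self-adaptive rule of [8] has $\beta_0=1$, $\bar\alpha_k=\beta_k\le1$ and $\beta_{k+1}\ge\alpha_k$. It is an instance of STEP 1 when $F$ is locally Lipschitz. Indeed, Lemma 2.3 keeps all search segments in a compact set. If $L$ is a Lipschitz constant on that set, then $\alpha_k\ge\min\{\beta_k,l\eta/L\}$. By induction, $\beta_k\ge\min\{1,l\eta/L\}$.

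Below we consider runs that do not stop.

**Theorem 3.1.** *Algorithm 3.1 is well defined, its sequence is safe, and*
$$\|u_{k+1}-v\|^2\le\|u_k-v\|^2-\gamma(2-\gamma)\sigma_k^2,\qquad v\in\Omega^*. \tag{9}$$
*The sequence converges to a solution.*

**Proof.** STEP 2 terminates by continuity. By (8), $h_{\alpha_k}^Te_k\ge(1-\eta)\|e_k\|^2$, and so
$$\varphi(0,\alpha_k)=\alpha_k(h_{\alpha_k}^Te_k+s)\ge\alpha_k(1-\eta)\Gamma(u_k,\beta_k)>0. \tag{10}$$
If $\varphi(t,a)>0$, then $d(t,a)\ne0$, because $d(t,a)^T(u_k-v)\ge\varphi(t,a)$ for $v\in\Omega^*$. Lemma 2.3 with $t'=0$ gives safety and (9).

Consequently, the search segments lie in a compact set and $\sigma_k\to0$. By (10), $\alpha_k\|e_k\|^2\to0$. Suppose $\liminf\|e_k\|>0$. Then $\alpha_k\to0$, and the failure of (8) at $\alpha_k/l$ contradicts the uniform continuity of $F$ on that compact set. Hence some cluster point is a solution, and (9) makes it the limit. □

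From now on, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $k$, on the starting point, on $a\in[0,1]$ or on $\beta\in[\underline\beta,\overline\beta]$. Under (c), the vectors $e$ and $h_a$ are Lipschitz functions of $u\in\Omega$ near $u^*$, and
$$\|e\|\le Cr(u),\qquad \|h_a\|\le C\|e\|,\qquad c\le\|\nu\|\le C. \tag{11}$$
We write $r_k=r(u_k)$.

**Theorem 3.2.** *Assume (c), and let $\kappa,\delta>0$. There are a neighborhood $U$ of $u^*$ and constants $C>0$, $q\in(0,1)$ such that the following statements hold for Algorithm 3.1 started in $U$.*

*(i) Under (d), $r_k\le Ck^{-1/2}$ for $k\ge1$.*

*(ii) Suppose that*
$$\max_{a\in A_k}\psi_a(u_k)\ge\kappa\|e_k\|^2\quad\text{whenever }\ \|u_k-u^*\|\le\delta\ \text{ and }\ \vartheta(u_k)\le\delta. \tag{12}$$
*Then $\sum_k\|e_k\|^2<\infty$. If (d) also holds, the iterates converge R-linearly and*
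$$\Gamma(u_k,1)\le Cq^k\,\Gamma(u_0,1). \tag{13}$$

**Proof.** Take $U$ to be a small ball around $u^*$. By (9), the iterates stay in $U$ and $\|u_{k+1}-u_k\|\le2r_k$. Also, $\alpha_k\ge\min\{\underline\alpha,l\eta/(\overline\beta L)\}$. Write $\Gamma_k=\Gamma(u_k,1)$. The candidate directions are bounded, so (10) gives
$$\sigma_k\ge c\Gamma_k,\qquad \mu_k\ge c\Gamma_k. \tag{14}$$
Under (d), we obtain $r_{k+1}^2\le r_k^2-cr_k^4$, which proves (i).

For (ii), put $y_k=F(u_k-a_ke_k)$ and $\omega_k=\|u_{k+1}-u_k\|/\mu_k$. Both $F(u_k)$ and $F(u_{k+1})$ are within $Cr_k$ of $y_k$. Lemma 2.1 (ii) and (iii) therefore give
$$\vartheta(u_{k+1})\le\omega_k+Cr_k,\qquad \Gamma_{k+1}-\Gamma_k\le(Cr_k-\omega_k)\|u_{k+1}-u_k\|. \tag{15}$$
Condition (12) remains true when $\delta$ is decreased. We first choose $\delta$ small, and then $U$.

Suppose $\vartheta(u_k)\le\delta$. By (11) and (12), a candidate with $t=1$ shows that $\sigma_k\ge c\|e_k\|$. We also have $s\le\overline\beta\delta\|e_k\|$ and $(1-t_k)\|\nu\|\le\|d_k\|+C\|e_k\|$. Thus
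$$c\|e_k\|\|d_k\|\le\sigma_k\|d_k\|=\psi_{a_k}+(1-t_k)s\le C\|e_k\|^2+C\delta\|e_k\|\|d_k\|.$$
For small $\delta$ this yields $\|d_k\|\le C\|e_k\|$, and hence $\mu_k\ge c$. By (15),
$$\vartheta(u_{k+1})\le Cr_k, \tag{16}$$
which is at most $\delta$ if $U$ is small.

Let $k_0\le\infty$ be the first index with $\vartheta(u_k)\le\delta$. By induction, (16) and $\sigma_k\ge c\|e_k\|$ hold for all $k\ge k_0$.

If $k+1<k_0$, the first part of (15) gives $\omega_k\ge\delta/2$ for small $U$. The second part and (14) then give
$$\Gamma_{k+1}\le\Gamma_k-\tfrac18\delta^2\mu_k\le(1-c)\Gamma_k. \tag{17}$$
The summability of $\|e_k\|^2$ follows from (17) if $k_0=\infty$, and from (9) otherwise.

Now assume (d). We always have $r_k^2\le C\Gamma_k$ and $r_{k+1}\le r_k$. For $k\ge k_0$, (9) gives $r_{k+1}^2\le(1-c)r_k^2$. Together with (17), these facts give $r_k^2\le Cq^k\Gamma_0$ for all $k$.

For $k<k_0$, (13) follows from (17). For $k=k_0\ge1$, (15) gives $\Gamma_k\le\Gamma_{k-1}+Cr_{k-1}^2$. For $k>k_0$, Lemma 2.1 (i) and (16) give $\Gamma_k\le\vartheta(u_k)^2\le Cr_{k-1}^2$. This proves (13). By (9), the distance from $u_k$ to the limit is at most $2r_k$. □

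**Remark 3.3.** The case excluded in (c) is easy. Suppose $F$ vanishes at the limit, is Lipschitz near it, and satisfies (d) there. Then $\|f_{\alpha_k}\|\le Cr_k$, so (10) gives $\sigma_k\ge cr_k$ and the convergence is linear.

We next show that if all the numbers $\psi_a$ are negative on the scale of $\Gamma$, every safe step is short.

**Lemma 3.3.** *Assume (c), and let $\kappa>0$. There are $\delta,C>0$ with the following property. Let $u\in\Omega\setminus\Omega^*$ and $\Gamma=\Gamma(u,\beta)$ satisfy*
$$\|u-u^*\|\le\delta,\qquad s\le\delta\|e\|,\qquad \psi_a\le-\kappa\Gamma\quad(a\in A).$$
*Then every safe point has the form $w=u-\mu y$, with $0\le\mu\le C\Gamma$ and $\|y-F(u)\|\le C\|e\|$.*

**Proof.** Since $\psi_0=-s$, we have $\kappa\Gamma\le s\le\Gamma$. Also, $\Gamma\le C\delta\|e\|$. We test the safety of $w$ on two feasible sets.

First take $\Omega'=H$. Write $w'=P_H[w]=w-\lambda\nu$ with $\lambda\ge0$, and put $b=u-w'$. Safety says that $b^T(u-v)\ge\frac12\|b\|^2$ on the nonempty polyhedron $S$. By linear programming duality, there are $\tau_*,\tau_a\ge0$ with
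$$b=\tau_*\nu+\sum\tau_af_a,\qquad \tfrac12\|b\|^2\le-\tau_*s+\sum\tau_a\,af_a^Te.$$
Put $\tau=\sum_{a\in A}\tau_a$ and $m=\tau-\tau_*$. Then
$$b=\sum\tau_ah_a-m\nu,\qquad \tfrac12\|b\|^2\le\sum\tau_a\psi_a+ms\le ms-\kappa\tau\Gamma.$$
It follows that $m\ge\kappa\tau\ge0$. For small $\delta$, (11) gives $\|b\|\ge cm$, while $\|b\|^2\le2m\Gamma$. Therefore
$$m\le C\Gamma,\qquad \tau\le C\Gamma,\qquad \|b\|\le C\Gamma. \tag{18}$$

It remains to bound $\lambda$, so suppose $\lambda>0$. Then $e'=w'-p=e-b$ is orthogonal to $\nu$. For small $\delta$, we have $\frac12\|e\|\le\|e'\|\le2\|e\|$. With $0<c_1\le\min\{1,\kappa\}$, set
$$v=w'+c_1\Gamma\left(\frac{e'}{\|e'\|^2}-\frac{\nu}{\|\nu\|^2}\right).$$
Then $\nu^T(v-p)=-c_1\Gamma$. By (11) and (18),
$$f_a^T(v-z_a)=\psi_a+h_a^T(v-u)-\nu^T(v-p)\le(-\kappa+C\|e\|+Cc_1)\Gamma.$$
Fix $c_1$, and take $\delta$, small enough that this is nonpositive. Then $v\in S$.

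For the second feasible set, put
$$\theta=\min\{1,c_1\lambda/9\},\qquad x=w'-\theta e',\qquad \Omega'=\{z\in H:(\lambda\nu+\theta e')^T(z-x)\le0\}.$$
Since $x\in H$ and $w-x=\lambda\nu+\theta e'$, we have $P_{\Omega'}[w]=x$. The point $p=x-(1-\theta)e'$ lies in $\Omega'$. For $z=u$ and $z=v$, using $\|e\|^2\le2\Gamma$, we have
$$\nu^T(z-x)\le-c_1\Gamma,\qquad e'^T(z-x)\le9\Gamma.$$
Hence $u,v\in\Omega'$, and safety gives $\|x-v\|\le\|u-v\|$. Expanding both squares around $w'$ yields
$$2\theta c_1\Gamma\le\|b\|^2-2b^T(v-w').$$
The right side is at most $C\Gamma^2$, by (18) and the estimate
$$|b^Te'|=\left|\sum\tau_ah_a^Te'\right|\le C\Gamma\|e\|^2.$$
Thus $\theta\le C\Gamma<1$ for small $\delta$, and so $\lambda\le C\Gamma$.

Finally, $w=u-\sum\tau_ah_a+(m+\lambda)\nu$. Put $\mu=\beta(m+\lambda)$. If $\mu=0$, then $w=u$ and we take $y=F(u)$. Otherwise take $y=F(u)-e/\beta+\mu^{-1}\sum\tau_ah_a$, and use $\tau\le m/\kappa$. □

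**Theorem 3.4.** *Assume (c). Fix $\beta>0$, $\kappa>0$ and a set $\mathcal A\subseteq[0,1]$ containing $0$. There are $\delta,c_0>0$ with the following property. Let $u_0\in\Omega\setminus\Omega^*$ satisfy*
$$\|u_0-u^*\|\le\delta,\qquad \vartheta(u_0)\le\delta,\qquad \psi_a(u_0)\le-\kappa\Gamma(u_0,\beta)\quad(a\in\mathcal A).$$
*Then every safe sequence from $u_0$ with $\beta_k=\beta$ and $A_k\subseteq\mathcal A$ satisfies*
$$\|e_k\|\ge\tfrac12\|e_0\|,\qquad \Gamma(u_k,\beta)\ge\tfrac12\Gamma(u_0,\beta)\qquad\text{for all }k\le c_0\,\vartheta(u_0)^{-2}.$$

**Proof.** In this proof, write $\Gamma_j=\Gamma(u_j,\beta)$ and $\vartheta_0=\vartheta(u_0)$. Call an index $j$ *good* if
$$\|u_j-u_0\|\le\|e_0\|,\qquad \|e_j-e_0\|\le\tfrac12\|e_0\|,\qquad |\Gamma_j-\Gamma_0|\le\tfrac12\Gamma_0,$$
and $\psi_a(u_j)\le-\frac\kappa2\Gamma_0$ for all $a\in\mathcal A$. The index $0$ is good.

At a good index, $\psi_a(u_j)\le-\frac\kappa4\Gamma_j$ and $s(u_j)\le2\Gamma_0\le4\beta\delta\|e_j\|$. For small $\delta$, Lemma 3.3 therefore gives
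$$u_{j+1}=P_\Omega[u_j-\mu_jy_j],\qquad 0\le\mu_j\le C\Gamma_0,\qquad \|y_j-F(u_0)\|\le C\|e_0\|\le C\vartheta_0.$$

Suppose $0,\dots,k-1$ are good, and put $D=\sum_{j<k}\|u_{j+1}-u_j\|$. Summing the first inequality of Lemma 2.1 (ii) over those $j<k$ with $\mu_j>0$ gives
$$0\le\sum_j\frac{\|u_{j+1}-u_j\|^2}{\mu_j}\le F(u_0)^T(u_0-u_k)+C\vartheta_0D.$$
By (7), $F(u_0)^T(u_0-u_k)\le\vartheta_0D$. Hence both the sum and $|F(u_0)^T(u_k-u_0)|$ are at most $C\vartheta_0D$. The Cauchy–Schwarz inequality gives $D\le C\vartheta_0\sum_{j<k}\mu_j\le Ck\vartheta_0\Gamma_0$.

If $k\vartheta_0^2\le c_0$, then Lemma 2.1 (i) yields
$$\vartheta_0D\le Cc_0\Gamma_0,\qquad D\le Cc_0\|e_0\|,$$
with $C$ independent of $c_0$. For small $c_0$, Lemma 2.1 (iii) now gives $|\Gamma_k-\Gamma_0|\le C\vartheta_0D$. Since
$$\psi_a=a\,h_a^Te-(1-a)\left(\Gamma-\tfrac12\|e\|^2\right)$$
and $e,h_a$ are Lipschitz, we also have $|\psi_a(u_k)-\psi_a(u_0)|\le C\vartheta_0D$. Thus $k$ is good when $c_0$ is small, which completes the induction. □

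The two theorems combine into a criterion that needs no smoothness of $\Omega$.

**Corollary 3.5.** *Assume (c) and (d). Fix $\alpha\in(0,1]$ and $\beta>0$ with $\alpha\beta L\le\eta$, and a finite set $A\subset[0,1]$ containing $0$ and $\alpha$. Let*
$$\chi=\liminf\ \frac{\max_{a\in A}\psi_a(u)}{\Gamma(u,\beta)}\qquad\text{as }u\to u^*,\ \ \vartheta(u)\to0,\ \ u\in\Omega\setminus\Omega^*,$$
*with $\chi=+\infty$ if there is no such sequence.*

*If $\chi>0$, Algorithm 3.1 with $(\bar\alpha_k,\beta_k,A_k)=(\alpha,\beta,A)$ satisfies (13) for all $u_0$ near $u^*$. If $\chi<0$, no safe method with $(\beta_k,A_k)=(\beta,A)$ satisfies an estimate of the form (13) for all $u_0$ near $u^*$.*

**Proof.** Near $u^*$, the value $\alpha$ passes (8). If $\chi>0$, then (12) holds because $\Gamma\ge\frac12\|e\|^2$. If $\chi<0$, Theorem 3.4 gives starting points tending to $u^*$ from which the number of steps needed to halve $\Gamma(\cdot,\beta)$ tends to infinity. By Lemma 2.1 (i), this contradicts (13). □

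We now determine the sign of $\chi$ in the smooth case. Following [2, 17], call a $C^2$ manifold $\mathcal M\subseteq\Omega$ through $u^*$ *identifiable* if $u\in\mathcal M$ whenever $u\in\Omega$, $\zeta\in N_\Omega(u)$, and $(u,\zeta)$ is sufficiently close to $(u^*,-F(u^*))$.

Let $T$ be the tangent space of $\mathcal M$ at $u^*$. Locally,
$$\mathcal M=\{u^*+x+\Phi(x):x\in T\},$$
where $\Phi:T\to T^\perp$ is $C^2$, $\Phi(0)=0$ and $\Phi'(0)=0$. Let $K$ be the Hessian at $0$ of $x\mapsto F(u^*)^T\Phi(x)$. By (1), $F(u^*)\perp T$ and $K$ is positive semidefinite. When $F$ is $C^1$ near $u^*$, put $J=P_TF'(u^*)|_T$ and
$$Q_{a,\beta}(\xi)=a\|\xi\|^2-a^2\beta\,\xi^TJ\xi-\tfrac12(1-a)\beta\,\xi^TK\xi,\qquad \xi\in T.$$
Condition (3) says that $Q_{\alpha,\beta}$ is positive definite.

**Lemma 3.6.** *Assume (c), and let $\mathcal M$ be identifiable. Let $u=u^*+x+\Phi(x)$ tend to $u^*$, and put $\xi=P_Te$. Uniformly in $a$ and $\beta$,*
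$$e=\xi+o(\|\xi\|),\qquad s=\tfrac12\beta\,\xi^TK\xi+o(\|\xi\|^2),\qquad \vartheta(u)\le C\|x\|. \tag{19}$$
*If $F$ is $C^1$ near $u^*$, then also*
$$\psi_a=Q_{a,\beta}(\xi)+o(\|\xi\|^2),\qquad (I+\beta K)\xi=\beta(J+K)x+o(\|x\|). \tag{20}$$
*If, moreover, $J+K$ is nonsingular, then $\|u-u^*\|\le C\|e\|$ for all $u\in\Omega$ near $u^*$.*

**Proof.** As $u\to u^*$ in $\Omega$, the pair $(p,\nu/\beta)$ tends to $(u^*,-F(u^*))$. Hence $p=u^*+x'+\Phi(x')$ for some $x'\in T$. Write $\nu=\nu_T+\nu_N\in T\oplus T^\perp$. Since $\nu$ is normal to $\mathcal M$ at $p$,
$$\nu_T=-\Phi'(x')^T\nu_N=\beta Kx'+o(\|x'\|). \tag{21}$$
For $u\in\mathcal M$ we have $\xi=x-x'$, $e=\xi+\Phi(x)-\Phi(x')$ and
$$s=-\nu_N^T\left[\Phi(x)-\Phi(x')-\Phi'(x')\xi\right].$$
Taylor's formula gives the first two claims of (19).

The third claim rests on a standard property of identifiable manifolds (cf. [2]), which we verify. Let $\zeta$ be the projection of $-F(u^*)$ onto the normal space of $\mathcal M$ at $u$. Then $\|\zeta+F(u)\|\le C\|x\|$. There is also $C_0>0$ such that $\zeta^T(v-u)\le C_0\|v-u\|^2$ for $v\in\mathcal M$ near $u^*$.

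Fix $0<\lambda<1/C_0$ and let $v=P_\Omega[u+\lambda\zeta]$. As $u\to u^*$, the point $v$ tends to $u^*$, and its normal vector $\zeta+(u-v)/\lambda$ tends to $-F(u^*)$. Hence $v\in\mathcal M$, and
$$\|v-u\|^2\le\lambda\zeta^T(v-u)\le\lambda C_0\|v-u\|^2.$$
Therefore $v=u$, so $\zeta\in N_\Omega(u)$ and $\vartheta(u)\le C\|x\|$.

If $F$ is $C^1$, then $h_a^Te=\|\xi\|^2-a\beta\,\xi^TJ\xi+o(\|\xi\|^2)$. This gives the first part of (20). The second follows by taking the $T$-component of $\nu=e-\beta F(u)$ and using (21) and $\|x'\|\le C\|x\|$.

Finally, let $u\in\Omega$ be any point near $u^*$. The $T$-component of $h_1=\nu+\beta F(p)$ is $\beta(J+K)x'+o(\|x'\|)$. By (11) and nonsingularity, $\|p-u^*\|\le C\|e\|$. Since $u=p+e$, the last claim follows. □

**Theorem 3.7.** *Assume (c). Suppose that $F$ is $C^1$ near $u^*$, that $\mathcal M$ is an identifiable manifold of positive dimension, and that $J+K$ is nonsingular. In (i) and (ii), fix $\alpha\in(0,1]$ and $\beta>0$ with $\alpha\beta L\le\eta$, and take $\bar\alpha_k=\alpha$, $\beta_k=\beta$ and $A_k=\{0,\alpha\}$.*

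*(i) If $Q_{\alpha,\beta}$ is positive definite, Algorithm 3.1 reaches $\|e_k\|\le\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, uniformly for $u_0$ near $u^*$.*

*(ii) Suppose $Q_{\alpha,\beta}$ takes a negative value. For every small $\varepsilon>0$, there is $u_0\in\Omega$ within $C\varepsilon$ of $u^*$ from which every safe sequence needs at least $c\varepsilon^{-2}$ iterations to reach $\|e_k\|\le\varepsilon$. Algorithm 3.1 needs $O(\varepsilon^{-2})$ iterations, uniformly for $u_0$ near $u^*$.*

*(iii) Let $\kappa>0$, and let $u_0\in\mathcal M\setminus\{u^*\}$ be sufficiently close to $u^*$. Consider a safe sequence with variable $\beta_k\in[\underline\beta,\overline\beta]$ such that $Q_{a,\beta_k}(\xi)\le-\kappa\|\xi\|^2$ for all $k$, $a\in A_k$ and $\xi\in T$. Then*
$$\|u_k-u^*\|\ge\left(\|u_0-u^*\|^{-2}+Ck\right)^{-1/2}\qquad\text{for all }k.$$

**Proof.** By Lemma 3.6, (d) holds and $u^*$ is an isolated solution.

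(i) A point near $u^*$ with small $\vartheta$ lies on $\mathcal M$. Thus (19) and (20) imply (12), and Theorem 3.2 (ii) applies.

(ii) Let $Q_{\alpha,\beta}(\xi_0)<0$. Since $\alpha\beta L<1$, this forces $\xi_0^TK\xi_0>0$. Hence $Q_{0,\beta}(\xi_0)<0$ as well. Consider the points of $\mathcal M$ given by
$$x=\lambda\beta^{-1}(J+K)^{-1}(I+\beta K)\xi_0,\qquad \lambda\downarrow0.$$
By Lemma 3.6, they satisfy $e=\lambda\xi_0+o(\lambda)$ and $\vartheta\le C\|e\|$. They also satisfy $\psi_a\le-\kappa\Gamma$ for $a\in\{0,\alpha\}$, with a fixed $\kappa>0$. By continuity, we can choose $\lambda$ so that $\|e\|=3\varepsilon$. Theorem 3.4 gives the lower bound, and Theorem 3.2 (i) gives the upper bound.

(iii) The iterates stay near $u^*$ by safety. Suppose $u_k\in\mathcal M\setminus\{u^*\}$. Lemma 3.6 gives $s\le C\|e_k\|^2$, $\psi_a\le-c\Gamma$ for $a\in A_k$, and $\vartheta(u_k)\le Cr_k$. Lemma 3.3 therefore applies, with $\mu\le Cr_k^2$.

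If $\mu=0$, the point does not move. Otherwise Lemma 2.1 (ii) gives $\omega\le Cr_k$. In both cases,
$$\|u_{k+1}-u_k\|\le Cr_k^3,\qquad \vartheta(u_{k+1})\le Cr_k.$$
Hence $u_{k+1}\in\mathcal M\setminus\{u^*\}$ and $r_{k+1}^{-2}\le r_k^{-2}+C$. Induction completes the proof. □

The positive result extends to variable parameters, nondifferentiable mappings and nonisolated solutions.

**Corollary 3.8.** *Let $u^*$ be the limit of Algorithm 3.1. Suppose that (c) and (d) hold there, that an identifiable manifold exists, and that*
$$\|K\|\,\limsup_{k\to\infty}\frac{(1-\alpha_k)\beta_k}{\alpha_k}<2(1-\eta).$$
*Then the convergence is R-linear. The last two hypotheses hold for every admissible choice of parameters if $\Omega$ is polyhedral and $-F(u^*)\in\operatorname{ri}N_\Omega(u^*)$.*

**Proof.** For iterates on $\mathcal M$, (8) and (19) give
$$\psi_{\alpha_k}\ge\left[\alpha_k(1-\eta)-\tfrac12(1-\alpha_k)\beta_k\|K\|-o(1)\right]\|e_k\|^2.$$
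Since $\alpha_k$ is bounded away from zero, a tail of the sequence satisfies (12). Theorem 3.2 applies to a sufficiently late tail.

If $\Omega$ is polyhedral and $u\in\Omega$ is near $u^*$, then $N_\Omega(u)$ is a face of $N_\Omega(u^*)$. If it contains a vector close to the relative interior point $-F(u^*)$, it is the whole cone. Therefore the relative interior of the smallest face of $\Omega$ containing $u^*$ is identifiable. This manifold is flat, so $K=0$. □

## 4 Examples

The following examples are computed analytically. In each of them $F$ is affine and strongly monotone.

**Example 4.1.** Let $\Omega=\mathbb R^2_+$ and $F(u)=u+(-1,1)^T$, so that $u^*=(1,0)^T$. At $u=(1+x,0)^T$ with $|x|$ small,
$$d(\alpha,\alpha)=\beta\big((1-\alpha\beta)x,\ 1-\alpha\big)^T,\qquad \varphi(\alpha,\alpha)=\alpha(1-\alpha\beta)\beta^2x^2.$$
Under the parameter rule of [8], the test (8) forces $\alpha_k\le\sqrt\eta$. The algorithm stated in [8] therefore keeps the second coordinate at zero and has $|x_{k+1}-x_k|\le C|x_k|^3$. For small $x_0\ne0$, it converges no faster than $k^{-1/2}$. (The experiments in [8] also truncate components of the direction on active bounds, which is not part of the stated algorithm.)

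With the same parameter rule, Algorithm 3.1 converges linearly, by Remark 3.2 and Corollary 3.8.

**Example 4.2.** Let $\Omega$ be the unit ball of $\mathbb R^n$ with $n\ge2$. Fix a unit vector $u^*$ and let
$$F(u)=\lambda\big(u-(1+G)u^*\big),\qquad \lambda,G>0.$$
The unit sphere is identifiable at the solution $u^*$, with $J=\lambda I$ and $K=\lambda GI$.

Take first $\lambda=1$, $\alpha=\beta=\frac12$, $A_k=\{0,\frac12\}$ and $\eta\ge\frac14$. Then
$$Q_{\alpha,\beta}(\xi)=\tfrac18(3-G)\|\xi\|^2.$$
For $G<3$, Algorithm 3.1 converges linearly. For $G>3$, its error is of exact order $k^{-1/2}$ from every nearby point of the sphere other than $u^*$. No safe method with these parameters has a better order.

Take next $\lambda=G=2$. For $0\le a\le\beta\le1$ and unit $\xi$,
$$Q_{a,\beta}(\xi)=a-2\beta(a^2-a+1)\le-\beta/2.$$
The search of [8] tries only values $a\le\beta_k$. By Theorem 3.7 (iii), the lower bound of order $k^{-1/2}$ holds for every rule with $\beta_k\in[\underline\beta,1]$ and every safe use of any finite number of such trial points.

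**Example 4.3.** Let $\Omega=\mathbb R^2_+$, $F(u)=2u+(0,1)^T$ and $\beta=1$. Strict complementarity fails at the solution $u^*=0$. At $u=(x,0)^T$ with $x>0$,
$$\|e\|=x,\qquad \vartheta=2x,\qquad \Gamma=\tfrac32x^2,\qquad \psi_a=-(2a^2-2a+1)x^2\le-\tfrac13\Gamma$$
for all $a\in[0,1]$. Apply Theorem 3.4 with $\mathcal A=[0,1]$ and $x=3\varepsilon$. Every safe sequence then needs at least $c\varepsilon^{-2}$ iterations, whatever search it performs on the segment. Thus strict complementarity cannot be dropped from the polyhedral part of Corollary 3.8.

## 5 Conclusions

Selecting the weight that joins the inequalities (2) costs only a few inner products. Under an error bound, it gives linear convergence on locally Lipschitz, strictly complementary polyhedral problems, with the line search of [8] unchanged.

At a smooth nondegenerate solution with constant parameters, condition (3) marks the limit of such improvements. Below the threshold, Algorithm 3.1 converges linearly. Above it, the best local worst-case complexity of a safe method is of order $\varepsilon^{-2}$, and Algorithm 3.1 attains it.

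The boundary case $\chi=0$ remains open. The lower bounds do not apply to methods whose certificates use more information, such as inequalities from earlier iterations, further normal vectors as in [1], or projections onto intersections as in [13].
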